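\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Mal}{\mathcal{M}}
\newcommand{\lam}{\lambda}
\newcommand{\ereg}{e_{\Reg}}

\title{A Short Proof of the Competition-Collaboration Trade-off in Resilient Average Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ballotta, Como, Shamma, and Schenato showed that agents who use the
Friedkin-Johnsen dynamics to average i.i.d.\ zero-mean priors, in the presence
of malicious agents with constant states, do best with a competition parameter
strictly between zero and one. We give a short proof that uses neither
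derivatives nor eigenvalues. It writes the error of one agent as a sum of
squares and compares it directly with its values at the two extremes. The proof
covers every irreducible row-stochastic network with at least one malicious and
two regular agents, the latter condition being necessary. It also shows that
i) each regular agent individually gains when the common parameter moves
slightly away from either extreme, and ii) this happens on explicit intervals,
one independent of the weights and the other independent of the attack intensity.
\end{abstract}

\section{Introduction}\label{sec:intro}

``Trust, but verify'' is of little help to a sensor or a robot that has no means
of verifying. In a networked control system, each device relies on what its
neighbors report, and the usual averaging protocol accepts these reports without
reservation. As a result, one compromised device that keeps repeating a value
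can bring the entire network to that value.

A well-established defense is to discard extreme messages, as in the Weighted
Mean Subsequence Reduced algorithm~\cite{wmsr}, whose guarantees require a
sufficiently robust graph. Ballotta, Como, Shamma, and Schenato~\cite{cdc} took
another route, motivated by the link between consensus and potential
games~\cite{games}. Their regular agents run the Friedkin-Johnsen (FJ)
dynamics~\cite{fj}, giving weight $\lam$ to their own prior and weight $1-\lam$
to their neighbors. Thus $\lam=0$ is full collaboration and $\lam=1$ is full
competition. Their main result~\cite[Prop.~3]{cdc} concerns a connected network
with i.i.d.\ zero-mean priors, malicious agents that hold their states constant,
and (implicitly) at least two regular agents. It states that \textbf{every
minimizer of the mean-square consensus error lies strictly between full
collaboration and full competition}.

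Both the original proof and that of the journal extension~\cite{tac}
differentiate a matrix expression for the error and determine the sign of the
derivative at $\lam=1$ and as $\lam\to0^+$. The second step is delicate, because
the matrix being inverted becomes singular in the limit, and~\cite{cdc} handles
it through a spectral decomposition.

In this paper we keep the plan of excluding the two extremes, but compare values
of the error directly, one agent at a time. The final state of an agent is a
weighted average of all priors, and ideally the weights would be uniform on the
regular agents. Near full competition, the agent gives away a small weight $q$:
wherever this weight goes, the gain is of order $q$ and the loss is at most of
order $q^2$. Near full collaboration there is no loss at all, since no weight
moves away from its ideal value.

We describe the model in Section~\ref{sec:setup} and give the complete proof in
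Sections~\ref{sec:steady} and~\ref{sec:opt}. The role of the attack intensity
follows from the same formula (Section~\ref{sec:noise}).
Section~\ref{sec:example} solves an extremal example,
Section~\ref{sec:literature} compares the argument with earlier ones, and
Section~\ref{sec:conclusion} concludes.

\section{Setup}\label{sec:setup}

The set of agents $\V=\{1,\dots,N\}$ is split into a set $\Reg$ of $R\ge2$
\emph{regular} agents and a set $\Mal$ of $M\ge1$ \emph{malicious} agents.
Agent $j$ has a prior $\theta_j$ and a scalar state $x_j(k)$ at time $k\ge0$.

\begin{ass}[Priors and noises]\label{ass:priors}
The priors are i.i.d.\ with mean $0$ and variance $1$. Each $m\in\Mal$ holds the
corrupted prior $\tilde\theta_m=\theta_m+v_m$. The noises $v_m$ have mean $0$
and variance $d\ge0$, are pairwise uncorrelated, and are uncorrelated with the
priors.
\end{ass}

\begin{ass}[Network]\label{ass:network}
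The weight matrix $W\in\mathbb{R}^{N\times N}$ is row-stochastic and irreducible.
\end{ass}

\begin{ass}[Dynamics]\label{ass:dynamics}
Each $m\in\Mal$ keeps $x_m(k)\equiv\tilde\theta_m$. Each $i\in\Reg$ starts from
$x_i(0)=\theta_i$ and follows the FJ dynamics with a common parameter
$\lam\in[0,1]$,
\begin{equation}\label{eq:fj}
  x_i(k+1)=\lam\theta_i+(1-\lam)\sum_{j\in\V}W_{ij}x_j(k).
\end{equation}
\end{ass}

The regular agents wish to compute
$\bar\theta_\Reg\doteq\frac1R\sum_{j\in\Reg}\theta_j$. Writing $x_i$ for the
limit of $x_i(k)$, whose existence is checked below, we define the \emph{local
error} and the \emph{consensus error} as
\begin{equation}\label{eq:error}
  e_i(\lam)\doteq\mathbb{E}\big[(x_i-\bar\theta_\Reg)^2\big],\qquad
  \ereg(\lam)\doteq\sum_{i\in\Reg}e_i(\lam).
\end{equation}

\begin{rem}[Relation to the original model]
This is the model of~\cite{cdc}, except that we do not require $W$ to be
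symmetric, doubly stochastic, or free of self-loops. The condition $R\ge2$ is
implicit in the proof of~\cite[Lemma~1]{cdc}, which uses $1-1/R>0$.
Section~\ref{sec:example} shows that it cannot be dropped.
\end{rem}

\section{Resilience Through Partial Competition}\label{sec:main}

\subsection{Steady State in the Presence of Malicious Agents}\label{sec:steady}

Let $A$ and $B$ be the blocks of $W$ indexed by $\Reg\times\Reg$ and
$\Reg\times\Mal$. By irreducibility, every regular agent has a path of at most
$R$ steps to $\Mal$, so every row of $A^R$ sums to less than $1$. Hence $A^k$
decays geometrically and $G\doteq\sum_{k\ge0}A^k$ is finite.

In vector form, \eqref{eq:fj} reads
\[
  x_\Reg(k+1)=(1-\lam)Ax_\Reg(k)+\lam\theta_\Reg+(1-\lam)B\tilde\theta_\Mal .
\]
Iterating, we find that for all $\lam\in[0,1]$ the state of $i\in\Reg$ converges
to $x_i=\sum_{j\in\Reg}L_{ij}\theta_j+\sum_{m\in\Mal}L_{im}\tilde\theta_m$, with
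\begin{align}
  L_{ij}&=\lam\sum_{k\ge0}(1-\lam)^k(A^k)_{ij}, && j\in\Reg,\label{eq:Lreg}\\
  L_{im}&=\sum_{k\ge0}(1-\lam)^{k+1}(A^kB)_{im}, && m\in\Mal.\label{eq:Lmal}
\end{align}
These weights are nonnegative. For each $i$ they sum to $1$, because if all
initial states equal $1$ then all states remain at $1$.

By Assumption~\ref{ass:priors}, the local error equals
$\sum_{j\in\Reg}(L_{ij}-1/R)^2+(1+d)\sum_{m\in\Mal}L_{im}^2$, that is,
\begin{equation}\label{eq:key}
  e_i(\lam)=\frac1R+\sum_{j\in\Reg}L_{ij}\Big(L_{ij}-\frac2R\Big)
            +(1+d)\sum_{m\in\Mal}L_{im}^2 .
\end{equation}
The series \eqref{eq:Lreg}--\eqref{eq:Lmal} converge uniformly, so $\ereg$ is
continuous on $[0,1]$. In particular, $\ereg(0)$ agrees with the continuous
extension used in~\cite{cdc}.

\subsection{Locating the Optimal Parameter}\label{sec:opt}

We first improve on full competition, where $L_{ii}=1$ and $e_i(1)=1-1/R$.

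\begin{lemma}[Some collaboration helps]\label{lem:one}
Let $\delta\doteq\frac{2(R-1)}{(2+d)R}\in(0,1)$. If $1-\delta<\lam<1$, then
$e_i(\lam)<e_i(1)$ for every $i\in\Reg$.
\end{lemma}
\begin{proof}
Let $q\doteq1-L_{ii}$ be the total weight that $i$ gives to the other agents. A
shortest path from $i$ to $\Mal$ contributes a positive term to~\eqref{eq:Lmal},
and the term $k=0$ of~\eqref{eq:Lreg} gives $L_{ii}\ge\lam$. Thus
$0<q\le1-\lam<\delta$.

The weights other than $L_{ii}$ are nonnegative and sum to $q$, so their squares
sum to at most $q^2$. Dropping from~\eqref{eq:key} the terms $-2L_{ij}/R$ with
$j\ne i$, we get
\begin{equation}\label{eq:bound}
\begin{aligned}
  e_i(\lam)&\le\frac1R+(1-q)\Big(1-q-\frac2R\Big)+(1+d)q^2\\
           &=e_i(1)-(2+d)\,q\,(\delta-q),
\end{aligned}
\end{equation}
which is less than $e_i(1)$.
\end{proof}

We next improve on full collaboration.

\begin{lemma}[Some competition helps]\label{lem:zero}
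Let $\gamma\ge1$ be the largest entry of $G$. If $0<\lam<\frac{2}{\gamma R}$,
then $e_i(\lam)<e_i(0)$ for every $i\in\Reg$.
\end{lemma}
\begin{proof}
By~\eqref{eq:Lreg}, we have $0\le L_{ij}\le\lam\gamma<2/R$ for all $j\in\Reg$,
and $L_{ii}>0$. Hence the first sum in~\eqref{eq:key} is negative, whereas it
vanishes at $\lam=0$. The second sum does not exceed its value at $\lam=0$,
because each term of~\eqref{eq:Lmal} is nonnegative and nonincreasing in $\lam$.
\end{proof}

Together, the two lemmas give the main result of~\cite{cdc}.

\begin{prop}[Competition-collaboration trade-off]\label{prop:main}
Let Assumptions~\ref{ass:priors}--\ref{ass:dynamics} hold, with $R\ge2$,
$M\ge1$, and $d\ge0$. Then $\ereg$ attains its minimum on $[0,1]$, and every
minimizer $\lam^*$ belongs to $(0,1)$.
\end{prop}
\begin{proof}
A minimizer exists by continuity. Summed over $i\in\Reg$, Lemma~\ref{lem:one}
excludes $\lam^*=1$ and Lemma~\ref{lem:zero} excludes $\lam^*=0$.
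\end{proof}

\begin{rem}[Unequal variances]\label{rem:variances}
Suppose only that the initial states are uncorrelated, with zero means and
variances $s_j>0$, and let $\bar s\doteq\max_{j\in\V}s_j$. In~\eqref{eq:key} the
constant changes, the $j$th term of the first sum is multiplied by $s_j$, and
$s_m$ replaces $1+d$. The proof of Lemma~\ref{lem:zero} is unaffected,
and~\eqref{eq:bound} becomes
\[
  e_i(\lam)\le e_i(1)-2s_i(1-1/R)\,q+(s_i+\bar s)\,q^2 .
\]
Since $0<q\le1-\lam$, this is less than $e_i(1)$ for $\lam<1$ close to $1$, and
Proposition~\ref{prop:main} still holds.
\end{rem}

\subsection{Optimal Parameter \emph{vs.} Noise}\label{sec:noise}

The proof of the trade-off is now complete. We add that~\eqref{eq:key} also
describes the effect of $d$, which is the subject
of~\cite[Props.~4--5, Cor.~1]{cdc}. Summing~\eqref{eq:key} over $i$ gives
\[
  \ereg=c(\lam)+(1+d)\,g(\lam),\qquad
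  g\doteq\sum_{i\in\Reg}\sum_{m\in\Mal}L_{im}^2,
\]
where $c$ and $g$ do not depend on $d$. Both are power series in $1-\lam$ with
radius of convergence greater than $1$. By~\eqref{eq:Lmal}, the series $g$ has
nonnegative coefficients and starts with $b(1-\lam)^2$, where
$b\doteq\sum_{i,m}B_{im}^2>0$. Therefore, for $0\le\lam<1$,
\begin{equation}\label{eq:g}
  g(\lam)>0,\qquad -g'(\lam)\ge2b(1-\lam)>0 .
\end{equation}

\begin{prop}[Effect of the noise]\label{prop:noise}
Under the hypotheses of Proposition~\ref{prop:main}, with $W$ and $\Mal$ fixed:
\begin{enumerate}
  \item[(i)] for each $\lam<1$, $\ereg(\lam)$ increases strictly with $d$;
  \item[(ii)] if $\lam_1$ and $\lam_2$ are global minimizers for noise variances
        $d_1<d_2$, respectively, then $\lam_1<\lam_2$;
  \item[(iii)] there is a constant $K$, independent of $d$, such that every
        critical point $\lam$ of $\ereg$ satisfies $1-\lam\le K/(1+d)$.
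\end{enumerate}
\end{prop}
\begin{proof}
Item (i) follows from $g>0$. For (ii), we use the standard exchange argument of
monotone comparative statics~\cite{topkis,edlin}. Adding the inequalities that
express the optimality of $\lam_1$ against $\lam_2$ and of $\lam_2$ against
$\lam_1$ gives $(d_2-d_1)(g(\lam_2)-g(\lam_1))\le0$, so $\lam_1\le\lam_2$
by~\eqref{eq:g}. If they were equal, then by Proposition~\ref{prop:main} this
point would be interior, hence critical for both variances. This forces
$g'(\lam_1)=0$, contrary to~\eqref{eq:g}. For (iii), a critical point $\lam<1$
satisfies $c'(\lam)=-(1+d)g'(\lam)\ge2b(1+d)(1-\lam)$, so we may take
$K=\max_{[0,1]}|c'|/(2b)$.
\end{proof}

In~\cite[Prop.~5]{cdc}, monotonicity is asserted for all critical points, on the
basis of the inequality $\partial^2\ereg/\partial d\,\partial\lam<0$. That
inequality is contained in~\eqref{eq:g}. We state (ii) for minimizers because
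the same inequality would move a nondegenerate interior local maximum, if there
is one, in the opposite direction.

\section{An Exactly Solvable Example}\label{sec:example}

Consider a star whose center is the only malicious agent $m$, with $W_{im}=1$
for all $i\in\Reg$. Then $A=0$, $L_{ii}=\lam$, and $L_{im}=1-\lam$,
so~\eqref{eq:bound} is an equality with $q=1-\lam$ for every $\lam\in[0,1]$.
Hence the interval in Lemma~\ref{lem:one} is the largest one that is valid for
all networks satisfying Assumption~\ref{ass:network}. The minimizer is its
midpoint,
\[
  \lam^*=1-\frac{R-1}{(2+d)R}.
\]
The same computation with $R=1$ gives $\ereg=(2+d)(1-\lam)^2$ and $\lam^*=1$: a
lone regular agent already knows the desired average. This two-agent network is
symmetric and has no self-loops, so $R\ge2$ is needed in the original setting as
well.

\section{Comparison with Existing Literature}\label{sec:literature}

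We know of two earlier proofs of the trade-off. The one in~\cite{cdc} writes
$\ereg$ as a trace involving $\lam(I-(1-\lam)\widehat W)^{-1}$, where
$\widehat W$ is $W$ with its malicious rows replaced by rows of the identity. It
differentiates this trace and evaluates the result at $\lam=1$ by block
multiplication. At $\lam=0$ it needs the limit $\Gamma$ of a matrix derivative,
together with the signs of the blocks of $\Gamma$. To obtain $\Gamma$, it
diagonalizes $\widehat W$ using the symmetry of $A$. The proof
of~\cite[Thm.~1]{tac} also proceeds through the two endpoint derivatives, with
the calculations in an appendix. That theorem is stated for a richer model,
which allows row-stochastic weights and unequal variances, as we do, and also
correlations and time-varying noise, which we do not treat.

Two choices remove these computations. At $\lam=1$, we measure the displacement
by $q=1-L_{ii}$ instead of $1-\lam$. The network then drops out, leaving the
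scalar inequality~\eqref{eq:bound}. At $\lam=0$, the two sums in~\eqref{eq:key}
can be compared separately with their initial values, so no rate of change is
needed. We do not even need the limiting weights of the malicious agents. In the
proof of~\cite[Lemma~2]{cdc} these are all taken to be $1/M$, which is correct
for $M=1$ but not in general: on a $4$-cycle with edge weights $1/2$ and two
adjacent malicious agents, they are $2/3$ and $1/3$.

The formulas of Section~\ref{sec:steady} are not new. The weights
\eqref{eq:Lreg}--\eqref{eq:Lmal} are the absorption probabilities in the
random-walk description of FJ equilibria~\cite{ghaderi,gionis}.
Identity~\eqref{eq:key} is a single-agent form of the splitting into a consensus
term and a deception term, which is used in~\cite[Sec.~IV-A]{tac} to interpret
the trade-off. Working with the final weights in place of the FJ parameters is
also the approach of~\cite{tian}, for the different problem of minimizing
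collective bias. Finally, playing a linear gain against a quadratic loss is
familiar from the existence theorem for ridge regression~\cite{ridge}. Our
contribution is the pair of direct comparisons in
Lemmas~\ref{lem:one}--\ref{lem:zero}.

\section{Conclusion and Future Research}\label{sec:conclusion}

For uncorrelated priors and constant malicious states, the
competition-collaboration trade-off follows from one sum-of-squares identity and
two elementary comparisons. These hold for each regular agent separately and
require no symmetry of the network.

The argument says nothing about the uniqueness of $\lam^*$, and it would be
useful to identify classes of networks where uniqueness holds. Another question
is whether a similarly direct comparison is available for correlated priors,
where~\eqref{eq:key} acquires cross terms of either sign.

\begin{thebibliography}{99}

\bibitem{wmsr}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic
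consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31,
no.~4, pp.~766--781, 2013.

\bibitem{cdc}
L.~Ballotta, G.~Como, J.~S. Shamma, and L.~Schenato, ``Competition-based
resilience in distributed quadratic optimization,'' in \emph{Proc. IEEE Conf.
Decis. Control}, 2022, arXiv:2203.14099.

\bibitem{games}
J.~R. Marden, G.~Arslan, and J.~S. Shamma, ``Cooperative control and potential
games,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, vol.~39, no.~6,
pp.~1393--1407, 2009.

\bibitem{fj}
N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,''
\emph{J. Math. Sociol.}, vol.~15, no.~3--4, pp.~193--206, 1990.

\bibitem{tac}
L.~Ballotta, G.~Como, J.~S. Shamma, and L.~Schenato, ``Can competition
outperform collaboration? The role of misbehaving agents,'' \emph{IEEE Trans.
Autom. Control}, vol.~69, no.~4, pp.~2308--2323, 2024, arXiv:2207.01346.

\bibitem{topkis}
D.~M. Topkis, ``Minimizing a submodular function on a lattice,''
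\emph{Oper. Res.}, vol.~26, no.~2, pp.~305--321, 1978.

\bibitem{edlin}
A.~S. Edlin and C.~Shannon, ``Strict monotonicity in comparative statics,''
\emph{J. Econ. Theory}, vol.~81, no.~1, pp.~201--219, 1998.

\bibitem{ghaderi}
J.~Ghaderi and R.~Srikant, ``Opinion dynamics in social networks: A local
interaction game with stubborn agents,'' arXiv:1208.5076, 2012.

\bibitem{gionis}
A.~Gionis, E.~Terzi, and P.~Tsaparas, ``Opinion maximization in social
networks,'' in \emph{Proc. SIAM Int. Conf. Data Mining}, 2013, arXiv:1301.7455.

\bibitem{tian}
Y.~Tian, A.~Sheng, A.~Fontan, L.~Wang, and K.~H. Johansson, ``Susceptibility
optimization for wisdom of crowds: A social power reformulation and realization
framework,'' arXiv:2611.03240, 2026.

\bibitem{ridge}
A.~E. Hoerl and R.~W. Kennard, ``Ridge regression: Biased estimation for
nonorthogonal problems,'' \emph{Technometrics}, vol.~12, no.~1, pp.~55--67, 1970.

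\end{thebibliography}

\end{document}
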